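# The Sample Complexity of Semilinear Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a semilinear subset of $\mathbb N^m$ can be learned from far fewer random examples than it takes symbols to write down. With integers in unary, the answer is yes in every fixed dimension. The semilinear sets of size at most $n$ have Vapnik-Chervonenkis dimension $\Theta(n^{2/3})$ when $m=1$. In general we prove upper and lower bounds which are both of the form $n^{1-1/(m^3+O(m^2))}$. These improve both of Abe's bounds, $\Omega(n^{m/(m+1)})$ and $O(n)$, in every dimension. In high dimensions the saving appears to be out of reach of efficient algorithms. Under a standard conjecture on local pseudorandom generators, the number of examples needed for polynomial time learning is $n^{\Theta(m)}$, even when the target is a single linear set.

## 1 Introduction

A linear set consists of the vectors $b+c_1g_1+\dots+c_rg_r$, where the offset $b$ and the generators $g_i$ are fixed elements of $\mathbb N^m$ and the $c_i$ range over $\mathbb N$. A semilinear set is a finite union of linear sets. Abe [1] proved that semilinear sets in unary are polynomially learnable for $m\le2$, and To [15] extended this to every fixed $m$.

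Neither result determines how many examples are necessary. That number is governed by the VC-dimension $V_m(n)$ of the semilinear sets of size at most $n$, which Abe placed between $\Omega(n^{m/(m+1)})$ and $O(n)$. His lower bound uses only finite sets, and his upper bound counts descriptions. Counting descriptions cannot lower the exponent, since there are $2^{n^{1-o(1)}}$ of them. The question is how much of a description can be made visible in the set it describes.

## 2 Results and Significance

Our main result is that, for $m\ge4$,

$$\Omega\Big(n^{1-\frac1{(m+1)(m-2)^2}}\Big)\ \le\ V_m(n)\ \le\ O\Big(n^{1-\frac1{m(m+1)^2+1}}\Big).$$

The upper bound holds for all $m$. Thus the sample complexity is always sublinear, and its exponent falls short of 1 by $(1+o(1))/m^3$ as $m\to\infty$.

The cube comes from the sharing of generators. Generators of size $A$ span about $A^{m^2}$ different affine hyperplanes, which leads only to a shortfall of order $1/m^2$. But a linear set with such generators can also afford $A^{m/(m+1)}$ small ones, and we arrange that each small generator controls the label of a separate point. The upper bound, proved by linear algebra, shows that this is asymptotically the best one can do.

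In dimension one we find the exact order $V_1(n)=\Theta(n^{2/3})$, using the large sieve. In dimension two, a recent construction of Pohoata [13] in finite geometry gives a better lower bound than hyperplanes do.

Finally, we consider running time. The algorithms of [1, 15] pass through a normal form which enlarges the target, and with it the sample. We show that, under a pseudorandomness conjecture, every polynomial time algorithm suffers such a loss in high dimensions. Figure 1 collects the results.

| Dimension | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| $m=1$ | $n^{2/3}$ | $n^{2/3}$ | 5.3 |
| $m=2$ | $n^{5/6-o(1)}$ | $n^{18/19}$ | 5.1, 5.2 |
| $m=3$ | $n^{9/10}$ | $n^{48/49}$ | 5.1, 5.2 |
| $m\ge4$ | $n^{1-1/(m^3-3m^2+4)}$ | $n^{1-1/(m^3+2m^2+m+1)}$ | 5.1, 5.2 |
| polynomial time | $n^{\Omega(m)}$ (conditional) | $n^{4m}\log^2 n$ | 5.4, 5.5 |

*Figure 1: The order of the number of examples needed for targets of size $n$.*

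The bounds of [1, Theorem 5.1] are the best earlier ones known to us. (Our comparison is with the technical report; we have not seen the journal version.) The VC-dimension bounds for Presburger arithmetic in [5, 12] concern a different family, namely the sets obtained from one formula by varying its parameters.

## 3 The Learnability Models

A learner is given $n,\epsilon,\delta$ and independent examples from an unknown distribution, labeled by a target of size at most $n$. With probability at least $1-\delta$ it must output a hypothesis of error at most $\epsilon$. For small $\epsilon,\delta$ and unrestricted running time, the number of examples needed is $\Theta((V_m(n)+\log\delta^{-1})/\epsilon)$ [7, 10].

A *polynomial time* learner runs in time polynomial in $n$ and the unary length of its sample. Its hypothesis may have any form that can be evaluated in polynomial time. The degrees of these polynomials may depend on $m$.

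## 4 Classes of Concepts Under Consideration

We write $|v|$ for the $\ell_1$ norm of a vector. We write $\mathbb NG$ and $\mathbb ZG$ for the nonnegative and the arbitrary integer combinations of $G$.

**Linear bases.** A linear basis is a pair $B=\langle b,G\rangle$ with $b\in\mathbb N^m$ and $G\subset\mathbb N^m\setminus\{0\}$ finite. It represents $L(B)=b+\mathbb NG$, and its size is $|b|+\sum_{g\in G}|g|$.

**Semilinear basis sets.** A basis set is a finite set of linear bases. It represents the union of their linear sets, and its size is the sum of their sizes.

A family of sets is *irredundant* if each member has a *private point*, lying in no other member. Unions of members then shatter these points. Hence

$$t\text{ irredundant linear sets, each of size at most }k,\text{ give }V_m(tk)\ge t.\tag{1}$$

Implied constants may depend on $m$, logarithms are to base 2, and size parameters are assumed large.

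## 5 Technical Details

### 5.1 Counting Linear Bases

We begin with a standard partition estimate.

**Lemma 5.1** *For $k\ge1$, there are $2^{O(k^{m/(m+1)})}$ sets $G\subset\mathbb N^m$ with $\sum_{g\in G}|g|\le k$. Hence a linear basis of size $k$ has a self-delimiting description of $O(k^{m/(m+1)})$ bits.*

**Proof.** For $t>0$ the number of sets is at most
$$\exp(tk)\prod_{v\in\mathbb N^m}\big(1+\exp(-t|v|)\big)\le\exp\big(tk+(1-\exp(-t))^{-m}\big).$$
Take $t=k^{-1/(m+1)}$. Specifying $k$ and the offset takes $O(\log(k+1))$ further bits. □

For a positive integer $a$, let
$$G_a=\{g\in\mathbb N^m: 10ma\le g_1<10ma+a,\ \ g_2,\dots,g_m<a\}.$$
This set has $a^m$ elements and total size $O(a^{m+1})$. No element is a sum of two or more elements, so the bases $\langle0,G'\rangle$ with $G'\subseteq G_a$ shatter it. By Lemma 5.1, the *linear* sets of size at most $n$ therefore have VC-dimension $\Theta(n^{m/(m+1)})$.

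In particular, there are more than $n^2$ linear bases of size at most $\log^3n$. Choosing $\lfloor n/\log^3n\rfloor$ of them gives the $2^{n^{1-o(1)}}$ descriptions mentioned in Section 1.

### 5.2 A Sublinear Upper Bound in Every Dimension

**Theorem 5.1** *Let $m\ge 1$ and $D=m(m+1)^2$. Then $V_m(n)=O(n^{D/(D+1)})$.*

Large linear bases are compressed by Lemma 5.1. Small ones are too numerous to count, but their unions have small VC-dimension.

#### 5.2.1 The Normal Form and Rank Lemmas

Call $u+\mathbb NV$ an *$A$-simple set* if $|u|\le A^{m+1}$ and $V\subset\mathbb N^m$ is a linearly independent set of vectors of norm at most $A$. The next lemma is a version of the normal forms of [1, 15].

**Lemma 5.2** *If $B$ has size at most $A$, then $L(B)$ is a union of $A$-simple sets.*

**Proof.** Given $x\in L(B)$, take the lexicographically largest $c\in\mathbb N^G$ with $x=b+\sum c_gg$. Let $V=\{g:c_g\ge A^m\}$.

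Suppose $V$ is dependent. Cramer's rule gives a nonzero integer relation on $V$ whose coefficients are minors, and so have absolute value at most $A^m$. Adding the relation to $c$ and subtracting it from $c$ both give representations of $x$. One of them is larger than $c$, a contradiction.

Put $u=b+\sum_{g\notin V}c_gg$. Then $|u|\le A^{m+1}$ and $x\in u+\mathbb NV\subseteq L(B)$. □

There are about $A^{2m^2+m}$ simple sets. Their linear span is much smaller.

**Lemma 5.3** *The indicator functions of the $A$-simple sets span a space of dimension $O(A^{m(m+1)})$.*

**Proof.** Write $[u,V]$ for the indicator of $u+\mathbb NV$ on $\mathbb Z^m$. Put $R_j=A^{m+1}+(m-j)mA$. Let $E_j$ be the span of those $[u,V]$ for which $u\in\mathbb Z^m$, $|u|\le R_j$, and $V$ consists of $j$ independent vectors of norm at most $A$. Put $E_{-1}=0$. It suffices to bound the dimension of $E_j$ modulo $E_{j-1}$ for $0\le j\le m$.

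For $v\in V$, independence gives
$$[p,V]-[p+v,V]=[p,V\setminus\{v\}].$$
Suppose $|u|,|u'|\le R_j$ and $u'-u\in\mathbb ZV$. There is a walk from $u$ to $u'$ with steps in $\pm V$ which stays within distance $mA$ of the segment joining them: round the $V$-coordinates along the segment, changing one at a time. All points of the walk have norm at most $R_j+mA=R_{j-1}$. Hence $[u,V]-[u',V]\in E_{j-1}$.

So for each $V$ we need only one function for each coset of $\mathbb ZV$ that meets the ball of radius $R_j$. Such a coset contains the $A^{mj}$ distinct points $u+\sum c_vv$ with $0\le c_v<A^m$. These lie in a ball of radius $O(A^{m+1})$, so there are $O(A^{m(m+1)-mj})$ such cosets. There are $O(A^{mj})$ choices of $V$. □

#### 5.2.2 Proof of Theorem 5.1

Put $a=\lceil n^{1/(D+1)}\rceil$ and $A=a^{m+1}$. Let $\mathcal U$ be the class of all unions of $A$-simple sets. If $\mathcal U$ shatters a set, then each of its points lies in a simple set which misses the other points. The indicators of these simple sets are linearly independent. By Lemma 5.3, the VC-dimension of $\mathcal U$ is at most some integer $d=\Theta(a^D)$.

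Now take a basis set of size at most $n$. By Lemma 5.2, its bases of size at most $A$ together represent a member of $\mathcal U$. By Lemma 5.1, a basis of size $k>A$ can be described in $O(k/a)$ bits. So all the remaining bases take $O(n/a)=O(d)$ bits.

If $S$ is shattered and $|S|\ge d$, Sauer's lemma [14] gives
$$2^{|S|}\le(3|S|/d)^d\,2^{O(d)}.$$
Therefore $|S|=O(d)$. □

### 5.3 Lower Bounds in Dimension Two and Higher

**Theorem 5.2**

1. *For $m\ge2$, $V_m(n)=\Omega(n^{1-1/(m^2+1)})$.*
2. *For $m\ge4$, $V_m(n)=\Omega(n^{1-1/E})$, where $E=(m+1)(m-2)^2$.*
3. *$V_2(n)\ge n^{5/6-o(1)}$.*

#### 5.3.1 The Hyperplane Lemma

Let $m\ge2$, let $A$ be an integer, and put $H=A^{m-1}$. To an integer vector $(u,q)\in[H,2H]^{m-1}\times[H,2H]$ we attach a linear form and a point of its kernel:
$$f(x)=u_1x_1+\dots+u_{m-1}x_{m-1}-qx_m,\qquad z_f=(qu,\ u\cdot u).$$

**Lemma 5.4** *There is a constant $c>0$ such that $\Omega(H^m)$ primitive vectors $(u,q)$ have the following properties.*

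*(a) No nonzero $w\in\mathbb Z^m$ with $|w|\le cA$ satisfies $f(w)=0$.*

*(b) There is a set $W_f\subset\mathbb N^m\setminus\{0\}$ of total size $O(A)$ which spans $\ker f$, and $\mathbb NW_f$ contains a positive multiple of $z_f$.*

**Proof.** The box contains $(1/\zeta(m)+o(1))H^m$ primitive vectors. Fix a primitive $w$ with $|w|\le cA\le H$. The integer vectors orthogonal to $w$ form a lattice of rank $m-1$ and covolume $\Theta(|w|)$. It contains $m-1$ independent vectors of the form $w_ie_j-w_je_i$, so it has a fundamental domain of diameter $O(H)$. Hence $O(H^{m-1}/|w|)$ of our forms vanish at $w$. Summing over $w$, we find that (a) fails for $O(H^{m-1}(cA)^{m-1})=O(c^{m-1}H^m)$ forms. Choose $c$ small.

We show that (a) implies (b). The lattice $\mathbb Z^m\cap\ker f$ has covolume $O(A^{m-1})$, and its successive minima exceed $cA$. By Minkowski's second theorem it contains independent vectors $y_1,\dots,y_{m-1}$ of norm $O(A)$.

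All coordinates of $z_f$ are $\Theta(H^2)$. So some positive rational multiple $p$ of $z_f$ has norm $O(A)$ and all coordinates greater than $\sum|y_i|$. Write $p=\sum\alpha_iy_i$ and put
$$W_f=\Big\{\sum_i(\lfloor\alpha_i\rfloor+\eta_i)y_i:\ \eta\in\{0,1\}^{m-1}\Big\}.$$
These vectors are positive, have norm $O(A)$, and span $\ker f$. The point $p$ is a rational convex combination of them. □

#### 5.3.2 Proof of Theorem 5.2(1)

Take all bases $\langle b,W_f\rangle$ with $f$ as in Lemma 5.4 and $|b|\le cA/2$. There are $\Theta(A^{m^2})$ of them, each of size $O(A)$. By primitivity and (a), their hyperplanes $f(x)=f(b)$ are distinct.

Fix one basis, and choose $m-1$ independent vectors in $W_f$ as coordinate axes on its hyperplane, with origin $b$. In these coordinates the product of the equations of the other hyperplanes is a nonzero polynomial. It cannot vanish on all of $\mathbb N^{m-1}$, so the linear set has a private point. Apply (1). □

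#### 5.3.3 Proof of Theorem 5.2(2)

Let $A=a^{m+1}$. We place the hyperplanes in convex position by the pigeonhole argument of Behrend [3]. The pair $(q,u\cdot u)$ takes $O(H^3)$ values, so it is constant on some family $F$ of $\Theta(H^{m-3})$ forms from Lemma 5.4. For distinct $f,f'\in F$,
$$f'(z_f)=q(u'\cdot u-u\cdot u)=-\tfrac q2\,(u-u')\cdot(u-u')<0.$$
By (b), we can choose a multiple $z_f^*\in\mathbb NW_f$ of $z_f$ so large that the points
$$x_{f,g}=z_f^*+g\qquad(f\in F,\ g\in G_a)$$
satisfy $f'(x_{f,g})<0$ for all $f'\in F\setminus\{f\}$. We show that these points are distinct and shattered.

For $g\in G_a$ we have
$$8ma\,u_1\le f(g)\le12ma\,u_1.\tag{2}$$
Moreover $f$ is injective on $G_a$ by (a), because differences in $G_a$ have norm at most $ma\le cA$.

Choose an arbitrary subset $T_f\subseteq G_a$ for each $f$, and let $L_f=\mathbb N(W_f\cup T_f)$. Since $f'\ge0$ on $L_{f'}$, the point $x_{f,g}$ lies in no $L_{f'}$ with $f'\ne f$. If $g\in T_f$, then it lies in $L_f$.

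Conversely, suppose $x_{f,g}\in L_f$. Applying $f$ writes $f(g)$ as a sum of values of $f$ on $T_f$. By (2) the sum has exactly one term, and injectivity gives $g\in T_f$.

Thus $x_{f,g}\in\bigcup_{f'}L_{f'}$ if and only if $g\in T_f$. The number of shattered points is
$$|F|\,a^m=\Theta\big(a^{(m+1)(m-1)(m-3)+m}\big)=\Theta(a^{E-1}),$$
and the basis sets used have size $O(|F|\,a^{m+1})=O(a^E)$. □

#### 5.3.4 Proof of Theorem 5.2(3)

Fix a prime $r\ge5$ and put $\eta=2/(r-1)$. Pohoata [13, Theorem 1.3 and (32)] proves the following. For every large prime $p\equiv\pm1\pmod r$, there are $\Omega_r(p^{3/2-\eta})$ points $x_i$ and lines $\ell_i$ in $\mathbb F_p^2$ such that $x_i\in\ell_j$ exactly when $i=j$. We use all such primes in $[P,2P]$.

Call a direction of $\mathbb F_p^2$ *short* if it contains the reduction of a nonzero integer vector of norm at most $\sqrt p/4$. At most half of the directions are short. By averaging over invertible linear maps, we may assume that at least half of the lines have directions that are not short. Keep only these pairs. Then discard one more pair and call its point $y_p$. This point is on none of the remaining lines.

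The preimage in $\mathbb Z^2$ of a remaining line $\ell_i$ is a coset $b+\Lambda$. The lattice $\Lambda$ has index $p$ and no nonzero vector of norm at most $\sqrt p/4$. It therefore has a basis $v_1,v_2$ of norm $O(\sqrt p)$. Consequently we can choose $b\in\mathbb N^2$ and $w\in\Lambda$, both of norm $O(\sqrt p)$, so that $W=\{w,w+v_1,w+v_2\}$ consists of positive vectors. Note that $\mathbb ZW=\Lambda$.

The Chinese remainder theorem gives an integer point congruent to $x_i$ modulo $p$, and to $y_{p'}$ modulo each of the other primes $p'$. It lies in $b+\mathbb ZW$. Adding a large multiple of the product of the primes to its three coefficients moves it into $b+\mathbb NW$ and preserves its residues. It is then a private point.

We obtain $\Omega_r(P^{5/2-\eta}/\log P)$ irredundant linear sets of size $O(\sqrt P)$. By (1), $V_2(n)=\Omega_r(n^{5/6-\eta/3}/\log n)$, and $r$ can be arbitrarily large. □

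### 5.4 The Exact Order in Dimension One

**Theorem 5.3** $V_1(n)=\Theta(n^{2/3})$.

#### 5.4.1 Proof of the Lower Bound

Take the progressions $r+d\mathbb N$ with $d\in(a,2a]$ squarefree, $0\le r<d$, and $\gcd(r,d)=1$. Given one of them, choose $x\ge0$ congruent to $r$ modulo $d$ and divisible by every prime $p\le2a$ that does not divide $d$.

Any other modulus $d'$ in the family is squarefree and does not divide $d$. It therefore has a prime factor not dividing $d$, and $\gcd(x,d')>1$. So $x$ is a private point.

Both the mean of $\varphi(d)/d$ and the density of squarefree integers are $6/\pi^2$. Hence the sum of $\varphi(d)/d$ over our moduli is at least $(12/\pi^2-1-o(1))a$. There are thus $\Theta(a^2)$ progressions, each of size at most $4a$. Apply (1). □

#### 5.4.2 Three Kinds of Linear Bases

For the upper bound, put
$$a=n^{1/3},\qquad\lambda=\log^4n,\qquad K=a\lambda,\qquad X=2K^2.$$
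For a basis $\langle b,G\rangle$ let $e=\gcd G$, with $e=0$ if $G$ is empty. We use two facts.

- If $d>0$ is a multiple of $e$, every multiple of $e$ is congruent modulo $d$ to a sum of fewer than $d$ generators. Indeed, any longer sum has a nonempty subsum divisible by $d$.
- If $r\ge2$ distinct positive integers, all at most $T$, have gcd 1, then they generate every integer above $2T^2/r$. This is a theorem of Erdős and Graham [9].

**Lemma 5.5** *Every basis $B=\langle b,G\rangle$ of size $k\le n$ is of one of the following kinds.*

*(i) $L(B)$ agrees with $b+e\mathbb N$ above $3a^2$.*

*(ii) $B$ has a self-delimiting description of $O(k/a)$ bits, in a code depending only on $n$.*

*(iii) $k\le K$, and some $g,h\in G$, possibly equal, have $\gcd(g,h)\le\lambda^3$.*

**Proof.** An empty $G$ gives (i). Suppose $k\le K$ and (iii) fails, and fix $g\in G$. Every generator has order less than $K/\lambda^3$ modulo $g$. Some set of at most $\log n$ generators already generates the group $e\mathbb Z/g\mathbb Z$. So each class of this group contains an element of $\mathbb NG$ that is at most $K^2\lambda^{-3}\log n\le a^2$. Since $b\le a^2$, we get (i).

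Now suppose $k>K$. Call a generator *small* if it is at most $a\log n$. The offset and the other generators can be written in $O(\log n+k/a)=O(k/a)$ bits. If there are at most $\log^3n$ small generators, they take $O(\lambda)=O(k/a)$ bits, and (ii) holds.

Otherwise let $d$ be the gcd of the small generators. If $dk>a^2$, write down $d$ and the small generators divided by $d$. By Lemma 5.1 this takes $O(\log n+\sqrt{k/d})=O(k/a)$ bits, and again (ii) holds.

Finally, suppose $dk\le a^2$. By the second fact, the small generators generate all multiples of $d$ above $2(a\log n)^2/\log^3n$, which is at most $a^2$. By the first, every multiple of $e$ is congruent modulo $d$ to an element of $\mathbb NG$ that is at most $dk\le a^2$. Since $b\le k\le a^2$, we get (i). □

#### 5.4.3 The Sieve Lemma

The next lemma shows that a basis of kind (iii) can rarely contain one point of a given set without containing many.

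**Lemma 5.6** *Every set of integers $S\subseteq[0,X]$ has a subset $S_0$ of size $O(a^2)$ with the following property. If $x\in S\setminus S_0$, $1\le g,h\le K$, and $\gcd(g,h)\le\lambda^3$, then $x+g\mathbb N+h\mathbb N$ contains at least $\lambda$ points of $S$.*

**Proof.** Put
$$M=\lfloor a/\lambda^8\rfloor,\qquad\rho=a^2/\lambda^{15},\qquad\tau=\rho M/(4K),\qquad Q=a^{1/4}.$$
Cover $[0,X]$ by $O(\lambda^9)$ consecutive half-open blocks of length $2MK=O(a^2/\lambda^7)$. A *cell* is a set $C=S\cap I\cap(r+e\mathbb Z)$, indexed by a block $I$ and integers $0\le r<e\le\lambda^3$. There are $O(\lambda^{15})$ cells. Call a cell *rich* if $|C|\ge\rho$.

*The exceptional set.* Put into $S_0$ every cell that is not rich. For each pair $(e,r)$, also put in the last two rich cells, or all of them if there are fewer. This contributes $O(\lambda^{15}\rho+\lambda^6MK)=O(a^2)$ points.

Write $\mathbf e(\theta)=\exp(2\pi i\theta)$ and $\widehat C(\theta)=\sum_{y\in C}\mathbf e(\theta(y-r)/e)$. The large sieve inequality [11] gives
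$$\sum_{q\le K}\ \sum_{\substack{0\le u<q\\ \gcd(u,q)=1}}|\widehat C(u/q)|^2\le(X+1+K^2)\,|C|=O(K^4).$$
Over all cells, therefore, only $O(\lambda^{15}K^4/\tau^2)=\lambda^{O(1)}$ of these fractions have $|\widehat C(u/q)|>\tau$. Call $g\le K$ *bad* if it is divisible by the denominator $q$ of such a fraction with $q>Q$. At most $\lambda^{O(1)}K/Q$ integers are bad.

For each bad $g$ and each class modulo $g$, put into $S_0$ the $\lceil\lambda\rceil$ largest points of $S$ in that class, or all of them if there are fewer. This adds $\lambda^{O(1)}K^2/Q=o(a^2)$ points.

*Verification.* Let $x,g,h$ be as in the statement. If $g$ is bad, then $x+g\mathbb N$ already contains $\lambda$ points of $S$. So assume it is not, and write $e=\gcd(g,h)$, $g=eg'$, $h=eh'$.

The cell of $x$ with modulus $e$ is rich, and is not among the last two rich cells of its class. So there is a rich cell $C$ of the same class all of whose points exceed $x+2MK$. Consider the solutions of
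$$y\equiv x+(i+j)h\pmod g,\qquad y\in C,\quad0\le i,j<M.$$
Every $y$ occurring in a solution lies in $x+g\mathbb N+h\mathbb N$. If $g'\le M$, then every $y\in C$ occurs, and we are done because $\rho\ge\lambda$.

Let $g'>M$ and put $x'=(x-r)/e$. The number of solutions is
$$\frac1{g'}\sum_{u=0}^{g'-1}\widehat C(u/g')\,\mathbf e(-ux'/g')\,\Phi(u)^2,\qquad\text{where }\ \Phi(u)=\sum_{j=0}^{M-1}\mathbf e(-ujh'/g').$$
The term $u=0$ contributes $\mu=|C|M^2/g'$. We split the other terms by the reduced denominator $q$ of $u/g'$.

- If $q>Q$, then $|\widehat C(u/g')|\le\tau$, since $g$ is not bad. Parseval's identity gives $\sum_u|\Phi(u)|^2=g'M$. These terms total at most $\tau M\le\mu/4$ in absolute value.
- If $1<q\le Q$, then $\mathbf e(-uh'/g')$ is a primitive $q$-th root of unity, so $|\Phi(u)|\le Q$. There are at most $Q^2$ such terms. They total at most $|C|Q^4/g'\le\mu/4$.

So there are at least $\mu/2$ solutions. Each $y$ occurs in at most $M^2$ of them. Hence at least $\rho/(2K)\ge\lambda$ different points $y$ occur. □

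#### 5.4.4 Proof of the Upper Bound

Consider a basis set of size at most $n$, and assign each basis one kind. The bases of kind (ii) can be described together in $O(n/a)=O(a^2)$ bits. The pairs $(b,e)$ of any collection of its bases form a subset of $\mathbb N^2$ of total norm at most $n$. By Lemma 5.1 in dimension two, such a subset also takes $O(a^2)$ bits.

By the first fact of Section 5.4.2, applied with $d$ a generator, a basis of kind (iii) agrees with $b+e\mathbb N$ above $K+K^2\le X$. Thus our semilinear sets have only $2^{O(a^2)}$ different restrictions to $(X,\infty)$, and a shattered set has $O(a^2)$ points there. It also has $O(a^2)$ points in $[0,3a^2]$. It remains to bound a shattered set $S\subseteq(3a^2,X]$.

Take $S_0$ from Lemma 5.6. Call $U\subseteq S$ *good* if it contains none of the sets $S\cap(x+g\mathbb N+h\mathbb N)$ of that lemma. There are at most $n^2$ such sets, so a uniformly random $U$ is good with probability at least $1-n^22^{-\lambda}\ge1/2$. The good sets therefore have at least $2^{|S\setminus S_0|-1}$ different restrictions to $S\setminus S_0$.

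If a basis set cuts a good $U$ out of $S$, then none of its bases of kind (iii) contains a point of $S\setminus S_0$. So $U\setminus S_0$ is determined by the bases of kind (ii) and the pairs $(b,e)$ of the bases of kind (i). There are $2^{O(a^2)}$ possibilities for these. Hence $|S\setminus S_0|=O(a^2)$, and $|S|=O(n^{2/3})$. □

### 5.5 The Sample Complexity of Polynomial Time Learning

**Theorem 5.4** *For fixed $m,\epsilon,\delta$, semilinear sets are learnable in polynomial time from $O(n^{4m}\log^2n)$ examples.*

For the lower bound we use Goldreich's generator, as formulated in [6].

**Assumption PRG$(k,s)$.** There is a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Choose a uniform secret $\sigma\in\{0,1\}^N$, and $N^s$ independent uniform tuples $(i_1,\dots,i_k)$ of distinct indices. Given the tuples, no randomized polynomial time algorithm distinguishes the labels $P(\sigma_{i_1},\dots,\sigma_{i_k})$ from independent fair bits with advantage above $1/3$ for all large $N$.

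**Theorem 5.5** *Assume PRG$(k,s)$, and let $m\ge k+1$ and $\gamma<s/2$. Then no polynomial time algorithm learns linear subsets of $\mathbb N^m$ from $O(n^\gamma)$ examples with $\epsilon=\delta=1/20$.*

Daniely and Vardi [6] assume that for each $s$, PRG$(k,s)$ holds for some $k$. This already excludes a sample exponent independent of $m$. The XOR-MAJ conjecture of Applebaum and Lovett [2], with the parameters quoted in [6], gives PRG$(41s+1,s)$ for all integers $s\ge2$. Under that conjecture the best exponent is $\Theta(m)$, for both linear and semilinear sets.

#### 5.5.1 Proof of Theorem 5.4

We run the greedy algorithm of [1, 15] with a different normal form. It comes from a pigeonhole argument in the style of Eisenbrand and Shmonin [8].

Let $\langle b,G\rangle$ have size at most $n$, and let $c$ be the lexicographically largest representation of one of its points $x$. Put $J=\{g:c_g\ge n\}$. The sums $\sum_{g\in J}d_gg$ with $0\le d_g\le n$ are distinct. Otherwise the difference of two coefficient vectors could be both added to and subtracted from $c$. Hence $(n+1)^{|J|}\le(n^2+1)^m$, and $|J|<2m$.

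It follows that $x\in u+\mathbb NJ\subseteq b+\mathbb NG$ for some $u$ with $|u|\le n^2$. There are $O(n^{2m})$ choices of $u$ and $O(n^{2m-1})$ choices of $J$. The target has at most $n+1$ bases, so it is a union of $O(n^{4m})$ sets of this form.

Given $t$ examples, list all $n^{O(m^2)}$ bases with offset of norm at most $n^2$ and fewer than $2m$ generators, each of norm at most $n$. Discard those containing a negative example, testing membership by dynamic programming. Greedy set cover then covers the positive examples with $O(n^{4m}\log t)$ of the remaining bases. The output is consistent and has $O(n^{4m}\log t\log n)$ bits. By Occam's razor [4], $t=O(n^{4m}\log^2n)$ suffices. □

#### 5.5.2 Proof of Theorem 5.5

We combine the bit-map technique of [1, Theorem 5.5] with the distinguishing argument of [6]. Let $e_1,\dots,e_m$ be the unit vectors, and put $d_p=(k+2)^pe_m$. Given $\sigma$, let $L_\sigma$ be the linear set with offset 0 and generators
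$$g_{j,i}=ie_j+d_j+\sigma_id_{k+j}+d_{2k+1}\qquad(1\le j\le k,\ 1\le i\le N),$$
$$h_z=d_0+\sum_{j=1}^k(1-z_j)d_{k+j}+d_{2k+1}\qquad(z\in P^{-1}(1)).$$
Its size is at most some $n=O(N^2)$ that does not depend on $\sigma$. Map a tuple $(i_1,\dots,i_k)$ to
$$x=\sum_{j=1}^k i_je_j+d_0+\dots+d_{2k}+(k+1)d_{2k+1}.$$

Suppose $x$ is a sum of generators. Its last coordinate is less than $(k+2)^{2k+2}$, so there are at most $k+1$ summands. No carries therefore occur in base $k+2$. Digits $0,\dots,k$ show that the summands are one $h_z$ and one $g_{j,i}$ for each $j$. Coordinate $j$ forces $i=i_j$, and digit $k+j$ forces $z_j=\sigma_{i_j}$. Conversely, these generators do sum to $x$. Thus
$$x\in L_\sigma\iff P(\sigma_{i_1},\dots,\sigma_{i_k})=1.$$

Suppose a learner as in the theorem exists. It uses $O(N^{2\gamma})$ examples, which is fewer than $N^s$. Run it on the images of that many labeled tuples, and accept if its hypothesis correctly predicts the next label. If the learner or the hypothesis exceeds its time bound, predict 0.

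With labels computed from $\sigma$, we accept with probability at least $(19/20)^2>0.9$. With random labels we accept with probability $1/2$. This contradicts PRG$(k,s)$. □

## 6 Open Problems

We have determined the exponent of $V_m(n)$ exactly for $m=1$, and its distance from 1 asymptotically as $m\to\infty$. Its exact value remains open for each $m\ge2$. In particular, we do not know whether $V_2(n)=n^{5/6+o(1)}$. Theorem 5.5 says nothing about small dimensions, and it is open whether $n^{2/3+o(1)}$ examples suffice for a polynomial time learner when $m=1$.
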